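# How much of Zipf's law can be enforced by the costs of communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In the communication model of Ferrer i Cancho and Solé, with $n$ symbols and $n$ equally likely objects, the minimum-cost states at the transition are highly degenerate. We determine, for $n\to\infty$, how far Zipf's law can be enforced by criteria that select among these states through the speaker's and listener's costs alone. Suppose the law is to hold on the first $L$ ranks, which carry a fixed share $\sigma$ of the total frequency. For $\sigma>e/(1+e)$ there is a sharp threshold at $L=(27/4)^{1/3}(\sigma n)^{2/3}/\ln n$. Slightly below it, there are costs at which every state obeys the law. Above it, the law has vanishing probability under every criterion. For $\sigma<e/(1+e)$ one can reach $L=n/\ln^3n$ with probability tending to one, but at asymptotically equal costs the exponent $2/3$ is optimal for all $\sigma$. The examples need finely tuned costs. If equal costs are imposed with a tolerance that vanishes no faster than a power of $n$, a single symbol takes half of the objects.

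## I. Introduction

According to Zipf's law, the frequency of a word is roughly inversely proportional to its rank. Zipf attributed this to a compromise between the efforts of speaker and listener [1]. Ferrer i Cancho and Solé [2] expressed the two efforts as entropies $\alpha$ and $\beta$, and proposed that a language minimizes $\Omega(\lambda)=\lambda\beta+(1-\lambda)\alpha$. The minimizers are now known [3–5]. They are trivial except at $\lambda=1/2$, where every language without synonyms is optimal and very few of them obey Zipf's law.

Dickman, Moloney and Altmann [5] suggested that a further condition might break this degeneracy in favor of a power law. They tested the condition $\alpha=\beta$, which Prokopenko et al. [4] had shown to be asymptotically necessary for a complete Zipf distribution. They showed that it is not sufficient, and averaged over the states with $|\alpha-\beta|<\epsilon$ for $n\le160$. The averages were much closer to Zipf's law, although the fitted exponent drifted with $n$. Seoane and Solé [6] later surveyed the $(\alpha,\beta)$ plane numerically. Zipf's law has also been obtained by adding other ingredients, such as a growth rule [7] or a logarithmic signal cost [8]. To our knowledge, neither the limit of the equal-cost ensemble nor the reach of general conditions on the costs has been determined.

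Here we consider all rules that select among minimum-cost states through $(\alpha,\beta)$, including discontinuous rules and rules that depend on $n$. If the Zipf range must carry more than $e/(1+e)\simeq73\%$ of the frequency, its greatest possible length is of order $n^{2/3}/\ln n$, and we find the constant. We also find the best exponent of this length at each limiting speaker's cost in $(0,1)$. Finally, we obtain the limit of the ensemble of Ref. [5] for tolerances that vanish at most polynomially.

The examples use prime word frequencies. Partitions into primes were used for a related purpose, counting distinct multinomial coefficients, in Ref. [9]. The matching bound uses rearrangements that preserve entropy exactly. Their prototype is Meshalkin's pair of distributions $(\frac14,\frac14,\frac14,\frac14)$ and $(\frac12,\frac18,\frac18,\frac18,\frac18)$ [10]. The limit at finite tolerance is an instance of constraint-driven condensation [11,12], which Arenaza et al. [13] have described for continuous probability vectors of prescribed entropy. We prove it for the discrete weights of the present model.

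Section II defines the model and states the main theorem. The examples are built in Sec. III and shown to be optimal in Sec. IV. Section V treats finite tolerances, and Sec. VI contains our conclusions.

## II. Model

A language is an $n\times n$ matrix $\mathsf A$ of zeros and ones, with $A_{ji}=1$ if symbol $i$ denotes object $j$. Every row sum $d_j$ is positive. Objects are equally likely, and the speaker chooses uniformly among synonyms. Symbol $i$ then has frequency $b_i/n$, where $b_i=\sum_jA_{ji}/d_j$ will be called its *load*. We number the symbols so that $b_1\ge\dots\ge b_n$.

The speaker's cost $\alpha$ is the entropy of the symbol, and the listener's cost $\beta$ is the entropy of the object given the symbol, both in base $n$. Put $\varphi(x)=x\ln x$, with $\varphi(0)=0$, and $F=\sum_i\varphi(b_i)$. Then [5]

$$
\alpha=1-\frac{F}{n\ln n},\qquad \alpha+\beta=1+\frac{1}{n\ln n}\sum_j\ln d_j. \tag{1}
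$$

A *minimum-cost matrix* will mean a minimizer of $\Omega(1/2)$, that is, a matrix with all $d_j=1$. Its loads form a partition of $n$. Let $\pi_j$ be the number of symbols of load $j$, and let $\ell=n-\pi_0$ be the lexicon size. The number of matrices with partition $\pi$ is [4]

$$
W(\pi)=\frac{(n!)^2}{\prod_j\pi_j!\,(j!)^{\pi_j}}=n!\,e^{n-F}\,V(\pi),\qquad
V(\pi)=n!\prod_{j\ge0}\frac{w_j^{\pi_j}}{\pi_j!}, \tag{2}
$$

where $w_j=j^je^{-j}/j!$. Thus $w_0=1$ and $w_1=1/e$, and Stirling's bounds give

$$
\frac1{e\sqrt j}\le w_j\le\frac1{\sqrt j}\qquad(j\ge1). \tag{3}
$$

A *cost criterion* is a probability distribution on minimum-cost matrices under which matrices with the same costs are equally likely. One example is the uniform distribution on $|\alpha-\beta|<\epsilon$. Others are Gibbs weights for any function of $(\alpha,\beta)$, and the uniform distribution on the minimizers of any such function. We write $P(k)=\langle b_k\rangle/n$ for the mean frequency of rank $k$.

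Let $H_L=\sum_{k\le L}1/k$. For $L\le n$, a matrix is *$(L,\sigma,\delta)$-Zipf* if

$$
(1-\delta)\frac{\sigma n}{kH_L}\le b_k\le(1+\delta)\frac{\sigma n}{kH_L}\qquad(1\le k\le L).
$$

Nothing is required of the later ranks. If $\delta\to0$ and $\ln L/\ln n\to\gamma>0$, the estimate $\sum_{k\le L}(\ln k)/k=\frac12\ln^2L+O(1)$ shows that the first $L$ symbols contribute

$$
\sum_{k\le L}\frac{b_k}n\log_n\frac n{b_k}=\frac{\sigma\gamma}2+o(1) \tag{4}
$$

to $\alpha$. Our main result involves the two quantities

$$
\theta=\frac1{1+e},\qquad L_c=\Big(\frac{27}4\Big)^{1/3}\frac{(\sigma n)^{2/3}}{\ln n}.
$$

**Theorem 1.** *Fix $\sigma\in(0,1]$ and $\eta\in(0,1)$. Let $L=L(n)$ and $n\to\infty$.*

*(a) If $n^\eta\le L\le(1-\eta)L_c$, there is a value $\alpha_n$ such that minimum-cost matrices with $\alpha=\alpha_n$ exist, and all of them are $(L,\sigma,o(1))$-Zipf.*

*(b) If $\sigma<1-\theta$ and $n^\eta\le L\le n/\ln^3n$, the same holds with "all" replaced by "a fraction $1-o(1)$".*

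*(c) If $\sigma>1-\theta$ and $L\ge(1+\eta)L_c$, then for large $n$ every cost criterion gives probability at most $\exp(-cn^{2/3})$ to the $(L,\sigma,\delta)$-Zipf matrices. Here $c,\delta>0$ depend only on $\sigma$ and $\eta$.*

We use the prime number theorem, and the fact that $n$ has fewer than $e^{3\sqrt n}$ partitions [14]. Throughout the proofs $n$ is sufficiently large.

## III. Costs that enforce Zipf's law

In this section we prove parts (a) and (b). The speaker's cost determines the integer $e^F=\prod_i b_i^{b_i}$, and we choose loads that can be recovered from its factorization.

### A. Prime loads

Let $v_p(j)$ be the exponent of the prime $p$ in $j$.

**Lemma 1.** *Let $\pi^*$ be a partition of an integer into ones and primes, in which the prime $p$ occurs $m_p$ times. Every partition $\pi$ of the same integer with the same value of $\sum_j\pi_j\varphi(j)$ satisfies*

$$
\sum_{j\ge2}\pi_j\,j\,v_p(j)=p\,m_p\quad\text{for all primes }p. \tag{5}
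$$

*If $m_p<p$ for all $p$, then $\pi=\pi^*$.*

*Proof.* Equation (5) is unique factorization of $\prod_{j\ge2} j^{j\pi_j}$. If $\pi$ has a composite part $j$ with least prime factor $p$, then $p^2\le j\le pm_p$, so $m_p\ge p$. If it has none, (5) gives $\pi_p=m_p$, and the total fixes $\pi_1$. ∎

**Lemma 2.** *Suppose $s=f/L\to\infty$. There are primes $b_1\ge\dots\ge b_L$ with $b_k=(1+o(1))f/k$ uniformly in $k$, none of which occurs more than $1+(1+o(1))L\ln s/s$ times.*

*Proof.* Let $g(x)=x/\ln x$, and let $b_k$ be the $\lceil g(f/k)\rceil$-th prime. Since $f/k\ge s$, the prime number theorem gives the first assertion. The derivative of $k\mapsto g(f/k)$ is $-x^2g'(x)/f$, where $x=f/k$. Since $x^2g'(x)$ increases for large $x$, its modulus is at least

$$
\frac{s^2g'(s)}f=(1+o(1))\frac{s}{L\ln s}.
$$

This bounds the number of ranks on which $\lceil g(f/k)\rceil$ is constant. ∎

Apply Lemma 2 with $f=(1-\varepsilon_n)\sigma n/H_L$, where $\varepsilon_n\to0$ so slowly that the primes sum to at most $n$. Give each remaining object a symbol of its own. Call this partition $\pi^*$ and its speaker's cost $\alpha_n$. It is $(L,\sigma,o(1))$-Zipf. If $\ln L/\ln n\to\gamma$, then (4) gives

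$$
\alpha_n\to1-\sigma+\sigma\gamma/2. \tag{6}
$$

*Proof of Theorem 1(a).* We have

$$
\frac{L\ln s}{s^2}=(1+o(1))\frac{L^3H_L^2\ln s}{(\sigma n)^2}. \tag{7}
$$

If $L\le n^{2/3}/\ln^2n$, this tends to zero. Otherwise $H_L\sim\frac23\ln n$ and $\ln s\sim\frac13\ln n$, so it equals $(1+o(1))(L/L_c)^3$. In either case $m_p\le[(1-\eta)^3+o(1)]s$, while every prime used is at least $(1-o(1))s$. By Lemma 1, $\pi^*$ is the only partition with cost $\alpha_n$. ∎

### B. The case $\sigma<1-\theta$

For larger $L$, other partitions may have the same cost. We show that they account for few matrices.

*Proof of Theorem 1(b).* Put $y=\pi_1^*=(1-\sigma+o(1))n$. The smallest prime $s_0$ in $\pi^*$ is at least $(\sigma-o(1))\ln^2n$.

Let $\pi$ have cost $\alpha_n$. By (5), it is determined by its composite parts, all their prime factors are at least $s_0$, and $\pi_p\le m_p$. Let $\nu(j)=\sum_pv_p(j)$, and let $\sum'$ run over the composite parts $j$ of $\pi$, with multiplicity. Summing (5) over $p$ gives

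$$
x:=\pi_1-y={\sum}'j\,(\nu(j)-1)\ge{\sum}'j.
$$

The number of prime parts lost is

$$
r=\sum_p(m_p-\pi_p)={\sum}'\sum_p\frac{jv_p(j)}p\le\frac{2x}{s_0}.
$$

It is at least the number of composite parts. The lexicon of $\pi$ therefore exceeds that of $\pi^*$ by a number between $0$ and $x$.

Now $\pi_0^*\le n-y$, and $m_p/w_p\le en/\sqrt p\le n$ for the primes used. Equation (2) yields

$$
\frac{W(\pi)}{W(\pi^*)}\le\Big(\frac{n-y}{ey}\Big)^{x}n^{r}.
$$

Here $n^r=e^{o(x)}$, and the quantity in parentheses tends to $\sigma/[e(1-\sigma)]<1$. The ratio is thus at most $e^{-\kappa x}$ for a constant $\kappa>0$. Summing over all nonempty multisets of composite parts,

$$
\sum_{\pi\ne\pi^*}\frac{W(\pi)}{W(\pi^*)}\le\prod_{j\ge s_0^2}\frac1{1-e^{-\kappa j}}-1\longrightarrow0. \qquad∎
$$

### C. Slightly sub-optimal states

The restriction to minimum-cost matrices in Theorem 1(c) cannot be dropped.

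**Theorem 2.** *There are pairs $(\alpha_n,\beta_n)\to(\frac12,\frac12)$, with $\alpha_n+\beta_n>1$, such that matrices with exactly these costs exist, and all of them are $(\lfloor n/\ln^3n\rfloor,1,o(1))$-Zipf.*

*Proof.* Let $L=\lfloor n/\ln^3n\rfloor$, and choose a prime $q\in[n^{2/3},2n^{2/3}]$. We first build a partition $(N_k)$ of $qn$. Lemma 2 gives primes $N_k=(1+o(1))qn/(kH_L)$, for $k\le L$, whose sum falls short of $qn$ by $o(qn)$. Each exceeds $2q$ and occurs fewer than $q$ times.

Add primes from $[q,2q]$, each fewer than $q$ times, until the shortfall is below $2q$. There are enough of them, since $q^3/\ln q\gg qn$. Complete the partition with ones. It has $o(n)$ parts, and each prime $p$ occurs fewer than $p$ times.

Next we realize the loads $N_k/q$. Put $r_k=1$ if $N_k=1$. Otherwise let $r_k\in[q,2q)$ be congruent to $N_k$ modulo $q$. Then $r_k\le N_k$, and $T=\sum_kr_k/q$ is an integer with $2q\le L\le T=o(n)$.

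List the symbols in order, repeating symbol $k$ exactly $r_k$ times, and deal this list cyclically to $T$ objects. Since $r_k\le T$, each object receives $q$ distinct symbols. Assign $(N_k-r_k)/q$ of the other $n-T$ objects to symbol $k$ alone. The loads are now $N_k/q$. By (1) and (4), $\alpha\to\frac12$ and $\alpha+\beta=1+T\ln q/(n\ln n)\to1$.

Any matrix with the same costs has $\prod_jd_j=q^T$. Since $q^2>n$, every $d_j$ is $1$ or $q$. The numbers $qb_i$ are therefore integers with sum $qn$, and $\sum_i\varphi(qb_i)=qF+qn\ln q$ is fixed by $\alpha$. Lemma 1 identifies the nonzero ones with the $N_k$. ∎

## IV. Multiplicity of states with given costs

We now prove Theorem 1(c). It follows from a bound that depends on the lexicon size.

**Proposition 1.** *Fix $\sigma\in(0,1]$, $\eta>0$ and $\zeta\in(0,\theta/2)$. There are $c,\delta>0$ such that, for large $n$ and all $L\ge(1+\eta)L_c$, every cost criterion gives probability at most $\exp(-cn^{2/3})$ to the $(L,\sigma,\delta)$-Zipf matrices with $\ell\le(\theta-2\zeta)n$.*

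To deduce part (c), take $\delta<1$. The load $b_L$ is then a positive integer, so $L\le(1+\delta)\sigma n/H_L=o(n)$. Each used symbol beyond rank $L$ takes at least one object. Hence

$$
\ell\le L+[1-\sigma(1-\delta)]n.
$$

If $\sigma>1-\theta$, this is at most $(\theta-2\zeta)n$ for sufficiently small $\zeta$ and $\delta$.

### A. Moves that preserve both costs

Suppose that every partition $\pi$ in a set $\mathcal B$ has a partner $\pi'$ with the same $F$ and with $V(\pi')\ge e^GV(\pi)$. By (2), each such $\pi$ has probability at most $e^{-G}$ under any cost criterion. Therefore

$$
\mathrm{Prob}(\mathcal B)\le e^{3\sqrt n-G}. \tag{8}
$$

We construct partners with two moves.

* **Move I.** For $b,b'\in[\ln^2n,\,n^{2/5}]$, remove $b'$ symbols of load $b$ and $b$ symbols of load $b'$. (If $b=b'$, remove $2b$ symbols.) Create one symbol of load $bb'$ and $bb'$ symbols of load $1$.
* **Move II.** For a composite $b$ with least prime factor $p$, remove $2p$ symbols of load $b$. Create one symbol of load $bp$ and $p^2$ symbols of load $b/p$.

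Both preserve the number of objects. They also preserve $F$, because

$$
b'\varphi(b)+b\varphi(b')=\varphi(bb'),\qquad 2p\,\varphi(b)=\varphi(bp)+p^2\varphi(b/p).
$$

The lexicon grows by $(b-1)(b'-1)$ in Move I and by $(p-1)^2$ in Move II.

We call the increase of $\ln V$ the *gain*. Lowering $\pi_j$ by one multiplies $V$ by $\pi_j/w_j$, and raising it by one multiplies $V$ by $w_j/(\pi_j+1)$. This includes $j=0$. At most $n/j$ symbols can have load $j\ge1$, so by (3) the creation of one such symbol contributes a factor of at least $\sqrt j/(en)$.

Suppose that $\ell\le(\theta-\zeta)n$ after a Move I. Then $\pi_1\le(\theta-\zeta)n$ and $\pi_0\ge(1-\theta)n=e\theta n$. The removed symbols contribute factors of at least $1$, and the symbol of load $bb'$ at least $1/n$. Thus $V$ is multiplied by at least

$$
\frac1n\,\frac{(e\theta n)^{(b-1)(b'-1)}}{[e(\theta-\zeta)n]^{bb'}}\ge n^{-(b+b')}\Big(\frac\theta{\theta-\zeta}\Big)^{bb'}.
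$$

Since $\ln[\theta/(\theta-\zeta)]\ge\zeta/\theta>3\zeta$ and $(b+b')\ln n\le2bb'/\ln n$, we obtain

$$
\text{gain of Move I}\ \ge\ \zeta bb'\ \ge\ (b+b')\ln n. \tag{9}
$$

*Proof of Proposition 1.* Put $K=\lceil(1+\eta)L_c\rceil\le L$ and $s=\sigma n/(KH_L)$. Since $(\frac23-o(1))\ln n\le H_L\le1+\ln n$, the number $s$ is of order $n^{1/3}$. As in (7),

$$
\frac{K\ln s}{s^2}=\frac{K^3H_L^2\ln s}{(\sigma n)^2}\ge(1+\eta)^3-o(1).
$$

In an $(L,\sigma,\delta)$-Zipf matrix, the symbols with ranks between $K/(1+\eta)$ and $K$ have loads in

$$
I=[(1-\delta)s,\ s_1],\qquad s_1=(1+\delta)(1+\eta)s.
$$

The number of symbols with load in $I$ is therefore at least

$$
[\eta(1+\eta)^2-o(1)]\,\frac{s^2}{\ln s}. \tag{10}
$$

Start from such a partition with $\ell\le(\theta-2\zeta)n$, and repeat the following step. If a Move I is available, make one. Otherwise make a Move II at a composite $b\in I$ with $\pi_b\ge s/\ln^2n$. Stop when neither is possible, or when the lexicon has grown by at least $\zeta n/2$. Each move increases $\ell$ by between $1$ and $n^{4/5}$. The procedure thus ends, and $\ell\le(\theta-\zeta)n$ throughout.

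Consider a Move II in this procedure. We have $p^2\le b$ and $\sqrt b\le b/p\le b/2$. Since no Move I is available, $\pi_{b/p}<2b/p$ before the move, and so $\pi_{b/p}\le2b$ after it. The factors by which $V$ changes satisfy these bounds:

| Change | Number of factors | Lower bound on each |
|---|---|---|
| remove a symbol of load $b$ | $2p$ | $(\pi_b-2p)\sqrt b\ge n^{1/2-o(1)}$ |
| create a symbol of load $b/p$ | $p^2$ | $1/(2eb^{3/2})\ge n^{-1/2-o(1)}$ |
| create a symbol of load $bp$ | $1$ | $\sqrt b/(en)\ge n^{-5/6-o(1)}$ |
| lower $\pi_0$ by one | $(p-1)^2$ | $e\theta n\ge n^{1-o(1)}$ |

The exponents add up to $p^2/2-p+1/6-o(1)p^2$. For $p\ge2$ we have $p^2/2-p+1/6\ge p^2/24$. Hence

$$
\text{gain of Move II}\ \ge\ \frac{p^2\ln n}{25}. \tag{11}
$$

By (9) and (11), every move gains at least $\zeta$ times the growth of the lexicon. It also gains at least $(\ln n)/25$ times the number of used symbols removed.

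If the procedure stops because of lexicon growth, the total gain is at least $\zeta^2n/2$. Otherwise the final partition has three properties:

1. Every $b\in I$ has $\pi_b<2b$.
2. At most one $b\in I$ has $\pi_b\ge s_1$, since two would allow a Move I.
3. Every composite $b\in I$ has $\pi_b<s/\ln^2n$.

The interval $I$ contains $(\eta+2\delta+\delta\eta+o(1))s/\ln s$ primes. The final number of symbols with load in $I$ is thus at most

$$
[(1+\delta)(1+\eta)(\eta+2\delta+\delta\eta)+o(1)]\,\frac{s^2}{\ln s}. \tag{12}
$$

As $\delta\to0$ this coefficient tends to $\eta(1+\eta)$, which is smaller than the coefficient in (10). For small fixed $\delta$, the procedure has therefore removed at least a positive constant times $s^2/\ln s$ symbols.

In both cases the gain is at least a positive constant times $n^{2/3}$, and (8) completes the proof. ∎

### B. The mean rank-frequency distribution

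An average can follow a power law even when the individual states do not. The same moves exclude this for a complete Zipf distribution that extends polynomially beyond rank $n^{2/3}$.

**Theorem 3.** *For any sequence of cost criteria with $\langle\ell\rangle=o(n)$,*

$$
\sum_{n^{2/3}\ln n\,\le\, k\,\le\, n/\ln^3n}P(k)\longrightarrow0. \tag{13}
$$

*If $\eta>0$ is fixed and $n^{2/3+\eta}\le L=o(n)$, no sequence of cost criteria has $P(k)$ within $o(1)$, in total variation, of the distribution $1/(kH_L)$ on $k\le L$.*

The second statement covers the Z-matrices of Ref. [5], for which $L\sim n/\ln n$.

*Proof.* Fix $\zeta\in(0,\theta/2)$. By Markov's inequality, $\ell\le(\theta-2\zeta)n$ with probability $1-o(1)$. Suppose that, in addition, at least $2\zeta n$ objects belong to symbols with loads in $[\ln^2n,\ n^{1/3}/\ln n]$.

Make Moves I with $b=b'$ in this range until the sum of $b^2$ over the moves reaches $\zeta n/2$. Before then, at least $\zeta n$ objects remain in the range. This exceeds $\sum_{b\le n^{1/3}/\ln n}2b^2$, so some $\pi_b\ge2b$ and a move is available. By (8) and (9), these partitions have total probability at most $\exp(3\sqrt n-\zeta^2n/2)$.

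The symbols counted in (13) have load at most $n/k\le n^{1/3}/\ln n$. Those with load below $\ln^2n$ hold at most $n/\ln n$ objects. The sum is therefore at most $2\zeta+o(1)$, and $\zeta$ is arbitrary.

If $P(k)$ approached the stated distribution, we would have $\langle\ell\rangle\le L+n\sum_{k>L}P(k)=o(n)$. But the sum in (13) would then stay bounded away from zero, a contradiction. ∎

### C. Dependence on the speaker's cost

For $a,\gamma\in(0,1)$, call $\gamma$ *attainable at cost $a$* if there are a fixed $\sigma\in(0,1]$, a sequence $\delta_n\to0$ and cost criteria with the following property. With probability tending to one, $|\alpha-a|\le\delta_n$ and the matrix is $(\lfloor n^\gamma\rfloor,\sigma,\delta_n)$-Zipf.

**Theorem 4.** *The supremum of the exponents attainable at cost $a$ is*

$$
\gamma^*(a)=\min\Big\{1,\ 2a,\ \max\Big\{\frac23,\ \frac{2(a-\theta)}{1-\theta}\Big\}\Big\}.
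$$

Thus $\gamma^*$ rises to $2/3$ at $a=1/3$ and stays there until $a=(1+2\theta)/3\simeq0.513$. It then rises to $1$ at $a=(1+\theta)/2\simeq0.634$. Equal costs lie just inside the flat part, so $\gamma^*(1/2)=2/3$.

*Proof.* Let $\gamma<\gamma^*(a)$, and put $\sigma=(1-a)/(1-\gamma/2)<1$. By (6), the construction of Sec. III has $\alpha_n\to a$. If $\gamma<2/3$, Theorem 1(a) applies. Otherwise $\gamma<2(a-\theta)/(1-\theta)$. This is equivalent to $\sigma<1-\theta$, so Theorem 1(b) applies.

Conversely, let $\gamma$ be attainable. By (4), the Zipf range contributes $\gamma/2+o(1)$ to $\alpha$ per unit of frequency. Since $b_k\le n/k$, later ranks contribute at least $\gamma$ per unit, and ranks beyond $n/\ln n$ contribute $1-o(1)$ per unit. These last ranks have total frequency at least $\ell/n-o(1)$. Hence

$$
\alpha\ge\frac\ell n+\Big(1-\frac\ell n\Big)\frac\gamma2-o(1).
$$

This gives $\gamma\le2a$, and also $\ell/n\le(a-\gamma/2)/(1-\gamma/2)+o(1)$. If $\gamma>2(a-\theta)/(1-\theta)$, the last fraction is below $\theta$. Proposition 1 then excludes $\gamma>2/3$. ∎

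## V. The case $\alpha\simeq\beta$: finite tolerance

The examples above fix the costs exactly. We now allow a tolerance, as in Ref. [5].

**Theorem 5.** *Fix $a\in(0,1)$ and $C>0$. For each $n$ take an open interval of length at least $n^{-C}$, with both endpoints tending to $a$. Choose a minimum-cost matrix uniformly among those with $\alpha$ in this interval. Define $t\in(0,1)$ by $t/(1-t)^2=a$. Then, in probability, for each fixed $j\ge0$,*

$$
\frac{b_1}n\to1-a,\qquad\frac{\pi_j}n\to Q_j=(1-t)\,\frac{j^j(te^{-t})^j}{j!}.
$$

The tree-function identity $\sum_{j\ge0}j^j(te^{-t})^j/j!=1/(1-t)$ [15] shows that $Q$ is a probability distribution. Differentiating it gives the mean $t/(1-t)^2=a$. The leading symbol and the symbols of bounded load therefore account for all the frequency in the limit, and $\sum_{2\le k\le K}P(k)\to0$ whenever $K=o(n)$. At equal costs,

$$
P(1)\to\tfrac12,\qquad P(2)\to0,\qquad\langle\ell\rangle/n\to2-\sqrt3 .
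$$

*Proof.* Let $a_n$ be the upper endpoint of the interval, and put $F_0=(1-a_n)n\ln n$. Every admissible partition has $F>F_0$. Every partition with $F_0<F\le F_0+n^{-C}$ is admissible.

Define $t_n\in(0,1)$ by $t_n/(1-t_n)^2=a_n$. Put $\mu=t_n-1-\ln t_n$, which has a positive limit, and $u=\mu/\ln n$. Set $z_0=1$ and

$$
z_j=w_je^{-\mu j+u\varphi(j)}=w_je^{-uj\ln(n/j)}\qquad(j\ge1).
$$

For $j\le\sqrt n$ we have $z_j\le e^{-\mu j/2}$ and $0\le z_j-w_je^{-\mu j}\le u\varphi(j)z_j$. Let $\tilde Q$ be the distribution proportional to $z_j$ on $0\le j\le\sqrt n$. These bounds and the tree-function identity show that its normalizing sum lies between $1$ and a constant. They also show that $\tilde Q_j\to Q_j$, and that $\tilde Q$ has mean $a_n+O(1/\ln n)$.

For a partition $\pi$, let $n'\ge n-\sqrt n$ be the number of symbols with load at most $\sqrt n$, and let $\rho$ be the empirical distribution of their loads. Put

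$$
D=\sum_j\rho_j\ln\frac{\rho_j}{\tilde Q_j},\qquad R=\sum_{b_i>\sqrt n}b_i\ln\frac n{b_i}.
$$

Both are nonnegative. The probability that $n'$ independent draws from $\tilde Q$ have empirical distribution $\rho$ lies between $(n'+1)^{-\sqrt n-1}e^{-n'D}$ and $e^{-n'D}$ [16].

Now $V=e^{\mu n-uF}\,n!\prod_jz_j^{\pi_j}/\pi_j!$. The at most $\sqrt n$ larger loads contribute $e^{-uR+O(\sqrt n\ln n)}$ to the product, and $n!/n'!=e^{O(\sqrt n\ln n)}$. Consequently, uniformly in $\pi$,

$$
\ln W(\pi)=\Lambda_n-(1+u)F-n'D-uR+O(\sqrt n\ln n), \tag{14}
$$

where $\Lambda_n$ does not depend on $\pi$.

Write $\bar a=1-a$. In the Appendix we construct a partition $\pi^\circ$ with

$$
F_0<F^\circ\le F_0+n^{-C},\qquad D^\circ=O(1/\ln^2n),\qquad R^\circ=n\bar a\ln(1/\bar a)+o(n). \tag{15}
$$

There are fewer than $e^{3\sqrt n}$ partitions. With probability at least $1-e^{-\sqrt n}$, the random partition therefore has $W(\pi)\ge e^{-4\sqrt n}W(\pi^\circ)$. By (14) and (15), it then satisfies

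$$
n'D+uR\le uR^\circ+O(n/\ln^2n). \tag{16}
$$

Dropping $R$ gives $D=O(1/\ln n)$. By Pinsker's inequality, $\pi_j/n\to Q_j$.

Let $xn$ be the number of objects on loads above $\sqrt n$. Since $Q$ has mean $a$, the loads below a sufficiently slowly growing cutoff hold $(a+o(1))n$ objects and contribute $o(n\ln n)$ to $F$. Thus $x\le\bar a+o(1)$. The other loads up to $\sqrt n$ contribute at most $\frac12\ln n$ per object. The inequality $F>F_0$ gives

$$
\bar a\le x+\tfrac12(\bar a-x)+o(1),
$$

so $x\to\bar a$.

Finally, dropping $D$ in (16) gives

$$
x\ln(n/b_1)\le R/n\le\bar a\ln(1/\bar a)+o(1).
$$

Hence $b_1/n\ge\bar a-o(1)$. Since $b_1/n\le x$, the proof is complete. ∎

## VI. Conclusions

For $n$ symbols and $n$ equally likely objects, the costs of communication can select Zipf's law among minimum-cost states, but only within sharp limits. If the Zipf range carries more than $e/(1+e)$ of the frequency, its greatest length is asymptotically $L_c$. At asymptotically equal costs the best exponent is $2/3$, even when smaller shares are allowed. Longer ranges become possible with more unequal costs and a large plateau of symbols naming one object each, or in slightly sub-optimal states.

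The examples mark the limit of what can be ruled out, and we do not propose them as a linguistic mechanism. By Theorem 5, the minimum-cost examples are destroyed by any tolerance that vanishes no faster than a power of $n$. The same theorem confirms the doubt expressed in Ref. [5]: for such tolerances, the approximate power law seen in small equal-cost systems does not persist.

We have not treated the borderline share $\sigma=e/(1+e)$ above $L_c$. It also remains open how much smaller than every power of $n$ the tolerance must be for the examples to survive.

## Appendix: A partition with prescribed cost

We construct the partition in (15). Let $h=\lfloor n^{1/4}\rfloor$. For $r\ge2$, an *$r$-block* consists of $\binom ri$ symbols of load $h+i$ for each odd $i\le r$. To *flip* the block is to replace it by the corresponding symbols for even $i$, including $i=0$. This preserves the numbers of symbols and objects. By the mean value theorem for finite differences, it raises $F$ by

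$$
\Delta_r=\sum_{i=0}^r(-1)^i\binom ri\varphi(h+i)=\frac{(r-2)!}{\xi^{r-1}},\qquad\text{for some }\xi\in(h,h+r).
$$

Fix $r_0\ge2$, depending only on $C$, such that $\Delta_{r_0}\le n^{-C}$.

Take $\lceil3h\ln n\rceil$ blocks of each order $2,\dots,r_0$. They hold $O(\sqrt n\ln n)$ objects. Add $\lfloor n\tilde Q_j\rfloor$ symbols of load $j$ for $1\le j\le\sqrt n$. Since $\tilde Q_j\le e^{-\mu j/2}$, the rounding affects only $O(\ln^2n)$ objects. Give all remaining objects to one symbol, and leave the other symbols unused. The large load is

$$
M=(1-a_n)n+O(n/\ln n),
$$

and $F=\varphi(M)+O(n)=F_0+O(n)$.

Moving one object between the large symbol and a symbol of its own changes $F$ by $(1+o(1))\ln n$, in either desired direction. After $O(n/\ln n)$ such transfers we have $F_0-2\ln n<F\le F_0$.

For $r=2,\dots,r_0$ in turn, flip as many $r$-blocks as possible while keeping $F\le F_0$. Then flip one more $r_0$-block. The supply suffices, because $2\ln n/\Delta_2\le2(h+2)\ln n$ and $\Delta_{r-1}/\Delta_r=O(h)$. The result $\pi^\circ$ has $F_0<F^\circ\le F_0+n^{-C}$. Its only load above $\sqrt n$ is $(\bar a+o(1))n$, which gives the stated value of $R^\circ$.

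It remains to estimate $D^\circ$. Here $n'=n-1$. Write

$$
D^\circ=\sum_{j\le\sqrt n}\big[\rho_j\ln(\rho_j/\tilde Q_j)-\rho_j+\tilde Q_j\big].
$$

Each term is at most $(\rho_j-\tilde Q_j)^2/\tilde Q_j$. There are three kinds of terms.

* For $j=0,1$ we have $|\rho_j-\tilde Q_j|=O(1/\ln n)$, and $\tilde Q_j$ is bounded away from zero. These terms are $O(1/\ln^2n)$.
* For the block loads $h\le j\le h+r_0$ we instead use $\ln(1/\tilde Q_j)=O(j)$. These terms total $O(n^{-1/2}\ln n)$.
* For all other $j$ we have $|\rho_j-\tilde Q_j|=O(\min\{\tilde Q_j,1/n\})$. Each term is $O(1/n)$, and they total $O(n^{-1/2})$.

Thus $D^\circ=O(1/\ln^2n)$, which proves (15). ∎
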